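# Necessary and Sufficient Conditions for Finite-gain Semi-global Periodic Event-triggered Output Regulation of Analytic Nonlinear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an uncertain nonlinear agent can be regulated semi-globally, with exponential stability and finite disturbance gain, from periodic event-triggered (PET) samples of its tracking error. The agents are real-analytic, their parameters lie in a compact set, and the leader has a known skew-symmetric matrix. The regulator equations are assumed to have an analytic solution. No strict feedback structure, relative degree, minimum phase property, known control direction or polynomial steady state is required. First, three conditions on the agent are shown to be necessary for any error feedback regulator with these properties, even an infinite-dimensional one with continuous measurements. Second, the same conditions are shown to yield a finite-dimensional PET regulator for all sufficiently small sampling periods and thresholds. Together with an asynchronous PET distributed observer, this regulator achieves exact cooperative regulation. The conditions are verified for a family of non-affine, non-minimum phase agents.

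## I. Introduction

Output regulation asks an uncertain plant to track and reject signals produced by an exosystem. For linear plants, solvability reduces to stabilizability, detectability and the regulator equations [1]. The nonlinear regulator equations were introduced in [2]. Robust nonlinear designs usually need an internal model that reproduces every possible steady-state input, which is available when these inputs are polynomial [3].

That restriction was removed for minimum phase plants in [4]. Results beyond this class use uniform observability with a linear internal model [5], give regulation that is in general approximate [6], or rely on a known model [7]. Recent robust designs treat structured nonlinear plants [8] and linear time-varying plants [9].

In multi-agent systems, the regulator must also work with limited communication. Event-triggered practical regulation was obtained in [10] for agents of relative degree one. Zheng, Shi and Zhang [11] treated semi-global PET regulation of minimum phase strict feedback agents with polynomial steady states. They left open the non-strict feedback case, in which the input and the states are coupled.

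This paper addresses the question behind that open problem: *which nonlinear agents admit such a regulator at all?* There are three difficulties.

1) Without a normal form or stable zero dynamics, high gain feedback is unavailable, and solutions may escape in finite time.

2) The steady-state inputs may contain infinitely many harmonics. The parameters that determine them need not be identifiable once the error is small.

3) A relative triggering threshold causes a measurement error proportional to the tracking error. Absorbing it calls for a linear noise gain, whereas nonlinear identification generally gives only Hölder estimates.

For analytic agents with analytic steady states, the contributions are as follows.

- Three conditions are shown to be necessary and sufficient for semi-global error feedback regulation with exponential stability and finite gain. They are a controllability condition, and stabilizability and detectability conditions along the steady state.
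- Whenever any regulator has these properties, a finite-dimensional PET regulator has them too. It tolerates small noise, small process disturbances and slow parameter drift. The main step is a linear bound on prediction errors that needs no identifiability.

The closest results of comparable generality concern stabilization. Sontag [12] characterized the existence of abstract regulators through the controllability of indistinguishability classes, and our first condition is modeled on his. Under observability assumptions, semi-global practical stabilization was obtained in [13] and exponential stabilization in [14]. Here the target motion and the input that sustains it are both unknown, and observability is not assumed.

We also borrow three tools. Universal inputs are due to Sussmann [15]. Noetherian arguments for analytic families appear in [16], [17]. Probing in proportion to the measured signals is used in linear adaptive control [18], [19].

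Section II formulates the problem. Sections III and IV present the observer and the regulator. Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

*Notations.* $|\cdot|$ is the Euclidean or induced norm, and $\|\cdot\|$ is the supremum norm of a function. Analytic means real-analytic. A step function has finitely many steps. $C$ is a positive constant that may change from line to line.

## II. Problem formulation and preliminaries

### A. Problem formulation

Consider a leader and $N$ followers,
$$\dot\nu=A\nu,\qquad y_0=q_0(\nu),\tag{1}$$
$$\dot x_i=f_i(x_i,u_i,\nu,w),\qquad y_i=g_i(x_i,\nu,w).\tag{2}$$
States, inputs and outputs have arbitrary finite dimensions. The leader state and the unknown parameter lie in known compact sets $\mathbb V$ and $\mathbb W$. The communication graph contains a directed spanning tree rooted at the leader.

**Problem 1.** Given compact sets of initial states, find a PET distributed control law under which all signals are bounded and each $e_i=y_i-y_0$ converges to zero exponentially.

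Exact data and a long open-loop input can produce convergence without any stability. We will therefore require each local regulator to satisfy Definition 1 below.

### B. Preliminaries

*1) Leader*

**Assumption 1.** $A$ is known and skew-symmetric, and $e^{At}\mathbb V=\mathbb V$ for all $t$.

Put $\sigma=(\nu,w)$, $\Sigma=\mathbb V\times\mathbb W$, $S=\mathrm{diag}(A,0)$ and $\sigma_t=e^{St}\sigma$. We can write $e^{St}=R(\omega t)$, where $R$ is a trigonometric polynomial on a torus and the entries of $\omega$ are rationally independent. A signal *has the leader's frequencies* if it equals $V(\omega t)$ for a continuous function $V$ on this torus.

*2) Followers*

Fix a follower, drop its index, and write $e=h(x,\sigma)$ with $h=g-q_0$.

**Assumption 2.** The maps $f,g,q_0$ are analytic for all $(x,u)$ and all $\sigma$ in a neighborhood of $\Sigma$. There are maps $\pi,c$, analytic near $\Sigma$, such that on $\Sigma$
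$$\frac{\partial\pi}{\partial\sigma}S\sigma=f(\pi(\sigma),c(\sigma),\sigma),\qquad h(\pi(\sigma),\sigma)=0 .$$

Assumptions 1 and 2 hold throughout. The disturbed follower and its measurement are
$$\dot x=f(x,u,\sigma)+d_x,\qquad \dot\sigma=S\sigma+d_\sigma,\qquad \hat e=h(x,\sigma)+d_e .\tag{3}$$
Here $d=(d_x,d_\sigma,d_e)$ is measurable and keeps $\sigma(t)$ in $\Sigma$. The distance from the steady state is
$$D(t)=|x(t)-\pi(\sigma(t))|+|u(t)-c(\sigma(t))| .$$

A *regulator* is any deterministic, causal, time-invariant system that maps $\hat e$ to a locally bounded measurable input $u$. Its state space is arbitrary, may include clocks, and contains a designated initial state. Closed-loop solutions are assumed to exist and to be continuable while $x$ and $u$ stay bounded.

**Definition 1.** A regulator is *robust on a compact set $K$* if there are $M,\gamma,\tau,\bar\delta>0$ such that the following hold whenever $|d|\le\bar\delta$. Here $\|d\|_t=\sup_{0\le s\le t}e^{-\gamma(t-s)}|d(s)|$.

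- **R1)** Every solution starting in $K\times\Sigma$, with the regulator in its designated state, satisfies $D(t)\le M(e^{-\gamma t}+\|d\|_t)$.
- **R2)** Every solution with $D_0:=\sup_{[0,\tau]}D\le\bar\delta$, from any regulator state, satisfies $D(t)\le M(e^{-\gamma t}D_0+\|d\|_t)$ for $t\ge\tau$.

**Remark 1.** R2 expresses local exponential stability and finite gain through signals, so it applies to any regulator. It excludes bursting. A loop that has stayed near its steady state for time $\tau$ remains near it, whatever the regulator's parameter estimates are.

The linearization along the steady state is
$$\dot\xi=\mathcal A(\sigma_t)\xi+\mathcal B(\sigma_t)v,\qquad\text{with output }\ \mathcal C(\sigma_t)\xi,\tag{4}$$
where $\mathcal A,\mathcal B,\mathcal C$ are $f_x,f_u,h_x$ evaluated at $(\pi,c)$. For $\sigma,\hat\sigma\in\Sigma$, define
$$v_{\sigma\hat\sigma}(t)=c(\hat\sigma_t)-c(\sigma_t),\qquad \rho(\sigma,\hat\sigma)=\sup_{t\in\mathbb R}|v_{\sigma\hat\sigma}(t)|,$$
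$$\Delta(x,\sigma,\hat\sigma)=|x-\pi(\sigma)|+\rho(\sigma,\hat\sigma).$$
The pseudometric $\rho$ is Lipschitz and invariant under $e^{St}$. It can vanish when $\sigma\ne\hat\sigma$.

Two states $(x,\sigma)$ and $(x',\sigma')$ are *indistinguishable* if, under every locally bounded input, their undisturbed errors agree as long as both solutions exist.

*3) Useful results*

We use Frisch's theorem [20] in this form: *the ring of germs of analytic functions on a finite union of compact boxes is Noetherian.*

**Lemma 1.**

1) Let $F(\theta,z)$ be analytic near $\Theta\times Z$, where $\Theta$ is a compact box and $Z$ is compact. Then the closure in $C(\Theta)$ of
$$\{F(\cdot,z)/\|F(\cdot,z)\| : z\in Z,\ F(\cdot,z)\not\equiv0\}$$
is compact. Its elements are nonzero analytic functions with a common Lipschitz constant.

2) There is $C$ such that $\rho(\sigma,\hat\sigma)\le C\max_I|v_{\sigma\hat\sigma}|$ for all $\sigma,\hat\sigma\in\Sigma$ and every interval $I$ of length one.

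3) For each compact $K$ there is a step input $u_0$ on an interval $[0,t_0]$ under which all undisturbed solutions from $K\times\Sigma$ exist. Any two of them with equal errors on $[0,t_0]$ have indistinguishable final states.

*Proof.* See Appendix A. ∎

## III. PET distributed observer

A relay along the spanning tree is enough here. We use the triggering rule of [11]. Each agent samples with its own period, which is at most $T$.

Agent $i$ keeps an estimate $\hat\nu_i$ and its last broadcast value $\bar\nu_i$. Both evolve by (1) between samples, and $\bar\nu_0=\nu$. At a sampling instant $t$, the agent sets $\hat\nu_i=\bar\nu_j$, where $j$ is its parent. It then broadcasts, setting $\bar\nu_i=\hat\nu_i$, if
$$|\hat\nu_i-\bar\nu_i|>\iota_\nu e^{-\gamma_\nu t},\qquad \iota_\nu,\gamma_\nu>0 .$$

**Lemma 2.** For $t\ge NT$, $\ |\hat\nu_i(t)-\nu(t)|\le N\iota_\nu e^{-\gamma_\nu(t-NT)}$.

*Proof.* Since $e^{At}$ is orthogonal, $|\hat\nu_i-\nu|$ and $|\bar\nu_i-\nu|$ are constant between samples. After a sample at time $s$, both are at most $|\bar\nu_j(s)-\nu(s)|+\iota_\nu e^{-\gamma_\nu s}$. By induction, at depth $k$ both are at most $k\iota_\nu e^{-\gamma_\nu(t-kT)}$ for $t\ge kT$. ∎

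## IV. PET output feedback controller

### A. Solvability conditions

The three conditions involve only the undisturbed follower.

**C1) Controllability.** For every compact set $Q$ of pairwise indistinguishable states, there is one locally bounded input under which all solutions from $Q$ exist on $[0,\infty)$ and $D(t)\to0$ uniformly on $Q$.

**C2) Stabilizability.** There is a smooth matrix function $\mathcal K$ such that $v=\mathcal K(\sigma_t)\xi$ makes (4) exponentially stable, uniformly in $\sigma\in\Sigma$.

**C3) Detectability.** There are $\ell,M_0,r_0>0$ such that, whenever $|\xi(0)|+\rho(\sigma,\hat\sigma)\le r_0$, the solution of (4) with $v=v_{\sigma\hat\sigma}$ satisfies
$$|\xi(\ell)|+\rho(\sigma,\hat\sigma)\le\tfrac12\big(|\xi(0)|+\rho(\sigma,\hat\sigma)\big)+M_0\max_{[0,\ell]}|\mathcal C\xi| .\tag{5}$$

**Remark 2.** If distinct states are distinguishable, C1 only asks that the steady state can be approached when $x$, $\nu$ and $w$ are known. C3 is the counterpart of the joint detectability of plant and exosystem in [1]. It follows from two familiar properties.

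**Proposition 1.** C3 holds under the following conditions.

1) There are $C,\gamma>0$ such that, for all $\sigma$ and $v$, the solutions of (4) satisfy
$$|\xi(t)|\le Ce^{-\gamma t}|\xi(0)|+C\sup_{[0,t]}(|v|+|\mathcal C\xi|).$$

2) For no $\sigma\in\Sigma$ does (4) have a bounded solution on $\mathbb R$ with zero output and a nonzero input that has the leader's frequencies.

*Proof.* See Appendix F. ∎

The second property is a non-resonance condition. It allows unstable zero dynamics.

### B. Prediction from samples

Suppose the input is $u=c(\hat\sigma_t)+b(t)$. A *model* is a pair $m=(\xi_0,\sigma)$ with $|\xi_0|\le1$ and $\sigma\in\Sigma$. Its prediction is the output of (4) with $\xi(0)=\xi_0$ and $v=v_{\sigma\hat\sigma}+b$:
$$E_m[b](t)=F_m(t)+\int_0^tH_\sigma(t,s)b(s)\,ds .\tag{6}$$
Here $F_m=E_m[0]$ and $H_\sigma(t,s)=\mathcal C(\sigma_t)\Phi_\sigma(t,s)\mathcal B(\sigma_s)$, where $\Phi_\sigma$ is the transition matrix of (4). Let $t_k$ denote the sampling instants, with period at most $T$ and arbitrary offset.

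**Lemma 3.** For each $L\ge2$ there are $C_L,T_L>0$ and a step function $b_0$, supported in $[1,2]$ with $|b_0|\le1$, with the following property. For all $T\le T_L$, $\hat\sigma\in\Sigma$, $a\ge0$ and models $m,m'$,
$$\|F_m\|\le C_L\max_{t_k\in[0,1)}|F_m(t_k)|,\tag{7}$$
$$\|F_m-F_{m'}\|+a\|H_\sigma-H_{\sigma'}\|\le C_L\max_{t_k\in[0,2)}\big|E_m[ab_0](t_k)-E_{m'}[ab_0](t_k)\big| .\tag{8}$$
The norms are taken over $[0,L]$ and $[0,L]^2$.

*Proof.* See Appendix B. ∎

Thus two models that nearly agree on the samples also nearly agree in the future, for every input of size comparable to $a$. The bound is linear even when their parameters are far apart.

### C. Output feedback controller

As in [11], the sensor transmits $\hat e(t_k)$ when
$$|\hat e(t_k)-\hat e_{\rm last}|>\iota|\hat e(t_k)|,\tag{9}$$
where $\hat e_{\rm last}$ is the last transmitted value. Let $Y_k$ be the value held by the controller after this test. Then $|Y_k-\hat e(t_k)|\le\iota|\hat e(t_k)|$.

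*Start-up.* The controller applies $u_0$ from Lemma 1. From the values $Y_k$ it selects an entry of a finite table, consisting of a step input and a point $\hat\sigma\in\Sigma$. It applies this input and then repeats the following cycle forever.

*Cycle.* The design parameters are $L>2$ and $\Lambda,\kappa\ge1$. Time is counted from the start of the cycle.

1) On $[0,1)$, apply $u=c(\hat\sigma_t)$. Set $a=\max_{t_k\in[0,1)}|Y_k|$.

2) On $[1,2)$, apply $u=c(\hat\sigma_t)+ab_0(t)$.

3) At $t=2$, select by a fixed rule a model $m^+=(\xi^+,\sigma^+)$ that minimizes
$$|\xi_0|+\rho(\sigma,\hat\sigma)+\kappa\max_{t_k\in[0,2)}|Y_k-E_m[ab_0](t_k)|\tag{10}$$
over the compact set of models $m=(\xi_0,\sigma)$. Put $\hat\Delta=|\xi^+|+\rho(\sigma^+,\hat\sigma)$.

4) On $[2,L)$ there are two cases.

- **(i)** If $\hat\Delta>\Lambda a$, set $\sigma^\sharp=\hat\sigma$ and apply $u=c(\hat\sigma_t)$.
- **(ii)** Otherwise set $\sigma^\sharp=\sigma^+$ and apply
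$$u=c(\sigma_t^+)+\mathcal K(\sigma_t^+)\hat\xi,\qquad \dot{\hat\xi}=(\mathcal A+\mathcal B\mathcal K)(\sigma_t^+)\hat\xi,\tag{11}$$
where $\hat\xi(2)$ is the state predicted by $m^+$.

The next cycle starts with $\hat\sigma=\sigma^\sharp_L$.

This regulator is finite-dimensional. It stores bounded timers, a discrete mode, finitely many samples, $a$, $\hat\sigma$ and $\hat\xi$.

The *size* of a disturbance on an interval will mean $\sup|d_e|+\int(|d_x|+|d_\sigma|)$ over that interval.

**Lemma 4.** Under C2 and C3, there are $L,\Lambda,\kappa$ and $r_1,\delta_1,C>0$ such that the following holds for all sufficiently small $T$ and $\iota$. Suppose a cycle starts with $\Delta=\Delta(x,\sigma,\hat\sigma)\le r_1$ and has disturbance size $\delta\le\delta_1$. Then $D\le C(\Delta+\delta)$ throughout the cycle, and the next cycle starts with
$$\Delta_{\rm next}\le\tfrac12\Delta+C\delta\le r_1 .\tag{12}$$

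*Proof.* See Appendix C. ∎

**Lemma 5.** Under C1, for each compact $K$ and $r_1>0$ there is a finite start-up table with the following property. If $T$, $\iota$ and the disturbance size are sufficiently small, then all solutions from $K\times\Sigma$ are uniformly bounded during start-up and finish it with $\Delta\le r_1$.

*Proof.* See Appendix D. ∎

The main result is as follows.

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent.

- **a)** C1, C2 and C3 hold.
- **b)** For every compact $K$, some regulator is robust on $K$.
- **c)** For every compact $K$, there are $T^*,\iota^*>0$ and a tuning of the PET regulator above that is robust on $K$ for all $0<T\le T^*$ and $0\le\iota\le\iota^*$. The constants in Definition 1 do not depend on $T$ or $\iota$.

*Proof.* See Appendix E. ∎

In the network, agent $i$ uses $\hat e_i=y_i-q_0(\hat\nu_i)$. It applies zero input until its first sampling instant after $NT$, and then starts its regulator.

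**Theorem 2.** Suppose Assumptions 1 and 2 hold and every follower satisfies C1–C3. For any compact sets of initial states and any $\gamma_\nu>0$, this control law, suitably tuned, solves Problem 1 whenever $T$, $\iota$ and $\iota_\nu$ are sufficiently small.

*Proof.* See Appendix G. ∎

**Remark 3.** Regulation is exact for the parametric family (2). A small unstructured perturbation acts as a disturbance and leaves a proportionally small error. There is therefore no conflict with the impossibility result of [21], which concerns exact regulation under unstructured perturbations.

### D. Extension

Now let a PET link with a zero-order hold connect the controller to the actuator. Denote the controller output by $u^c$. It is transmitted at a sampling instant if $|u^c-u^c_{\rm last}|>\iota_u|u^c|$, and the actuator holds the last value received.

**Theorem 3.** Under the hypotheses of Theorem 2, if $T,\iota,\iota_\nu,\iota_u$ are sufficiently small, then all signals are bounded and
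$$\limsup_{t\to\infty}|e_i(t)|\le C(T+\iota_u).$$
The constant $C$ does not depend on these four parameters.

*Proof.* See Appendix G. ∎

## V. Examples

We first consider the agents of [11]:
$$\dot z=f_0(z,x_1,\sigma),\qquad \dot x_j=f_j(z,x_1,\dots,x_j,\sigma)+b_j(w)x_{j+1},\quad 1\le j\le n,\tag{13}$$
with $x_{n+1}=u$ and $y=x_1$.

**Proposition 2.** Suppose (13) satisfies Assumption 2 and each $b_j$ is nonzero on $\mathbb W$. Suppose the steady state of the zero dynamics is globally asymptotically and locally exponentially stable, uniformly in $\sigma$. Then C1–C3 hold.

*Proof.* See Appendix F. ∎

For analytic data, the polynomial assumption and the known signs of the $b_j$ in [11] can thus be dropped.

Next, consider followers of the form
$$\dot x_1=x_1^3+w_1(x_2+x_2^3)+w_2(u+x_1^2u^3),\qquad \dot x_2=w_3(x_2-x_1),\qquad y=x_1,$$
where $w_1,|w_2|,w_3\in[1,2]$. The leader is $\dot\nu_1=\nu_2$, $\dot\nu_2=-\nu_1$, $y_0=\nu_1$, and $\mathbb V$ is a disc centered at zero. The input enters non-affinely, its direction is unknown, and the zero dynamics are unstable.

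The steady state is $\pi_1=\nu_1$ and $\pi_2=(w_3^2\nu_1+w_3\nu_2)/(1+w_3^2)$. The input $c$ is the unique real root of
$$w_2(c+\nu_1^2c^3)=\nu_2-\nu_1^3-w_1(\pi_2+\pi_2^3).$$
It is analytic by the implicit function theorem. Comparing degrees shows that it is not polynomial in $\nu$.

*Condition C1.* Call a function *determined* if it takes equal values at indistinguishable states. Derivatives of determined functions along constant inputs are determined, and so are their coefficients as polynomials in $u$.

From $\dot e$, the functions $w_2$ and $x_1^2$ are determined. Differentiating $x_1^2$ determines $x_1$, and hence $\nu_1$, $\nu_2$ and $\varphi=w_1(x_2+x_2^3)$. We have $\dot\varphi=\psi\,(x_2-x_1)$ with $\psi=w_1w_3(1+3x_2^2)>0$. The coefficient of $u$ in $\ddot\varphi$ is $-w_2\psi$, so $\psi$ and $x_2$ are determined. Finally, $\ddot x_2$ determines $w_3$, and then $\psi$ determines $w_1$.

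Distinct states are therefore distinguishable. Every smooth curve $x_2(t)$ with the correct initial value and slope is produced by some input. Choosing one that equals $\pi_2(\sigma_t)$ for $t\ge1$ proves C1.

*Condition C2.* Since $|\mathcal B_1|\ge1$, a smooth feedback imposes $\ddot\xi_2+2\dot\xi_2+\xi_2=0$.

*Condition C3.* Since $\mathcal A_{12}\ge1$, the variable $\zeta=\xi_2-3\xi_1$ satisfies
$$\dot\zeta=(w_3-3\mathcal A_{12})\zeta+O(|\xi_1|+|v|),\qquad w_3-3\mathcal A_{12}\le-1 .$$
This gives the first property in Proposition 1. If $\xi_1\equiv0$, then $\dot\xi_2=w_3\xi_2$, so boundedness forces $\xi_2=0$ and $v=0$. This gives the second.

Theorems 1–3 therefore apply to these agents on every compact set of initial states.

## VI. Conclusions

For analytic agents with analytic steady states, C1–C3 characterize semi-global error feedback regulation in the sense of Definition 1. Sampling, relative triggering and finite controller dimension impose no further condition on the agent.

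The theorem does not cover merely smooth data, and its necessity part concerns Definition 1 rather than convergence alone. The constants come from compactness arguments, and (10) is generally nonconvex. Explicit sampling bounds, efficient implementations and unknown leader frequencies remain to be studied.

## VII. Appendix

### A. Proof of Lemma 1

*Part 1).* By a finite covering, we may assume that $Z$ is a box. By Frisch's theorem, the ideal generated by all $\theta$-derivatives of the components of $F$ is generated by those up to some finite order. Stack these, including $F$ itself, in a vector $\mathbf F$. Then
$$\partial_{\theta_j}\mathbf F=M_j(\theta,z)\mathbf F\tag{14}$$
with analytic matrices $M_j$. Fix $\theta_0\in\Theta$. Gronwall's inequality along segments bounds $\mathbf F(\cdot,z)$ and its first derivatives by $C|\mathbf F(\theta_0,z)|$.

Take any sequence $z_k$ with $F(\cdot,z_k)\not\equiv0$. Along a subsequence, $z_k\to z$ and $\mathbf F(\cdot,z_k)/|\mathbf F(\theta_0,z_k)|$ converges uniformly. By (14), it converges in $C^1$.

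The limit $\mathbf G$ solves (14) at $z$, so it is analytic, and $|\mathbf G(\theta_0)|=1$. Its components are derivatives of its leading block $G$. Hence $G\not\equiv0$.

Since the sequence was arbitrary, $|\mathbf F(\theta_0,z)|\le C\|F(\cdot,z)\|$ on $Z$. This gives the common Lipschitz constant and compactness. Every limit point has the form $G/\|G\|$.

*Part 2).* The case $A=0$ is trivial. Otherwise, apply part 1) to
$$c(R(\theta)\hat\sigma)-c(R(\theta)\sigma).\tag{15}$$
The normalized functions have a common Lipschitz constant, and the half-line $\{\omega t:t\ge0\}$ is dense in the torus. So there is $t'\ge1$ with $\max_{[0,t']}|v_{\sigma\hat\sigma}|\ge\rho(\sigma,\hat\sigma)/2$ for all pairs.

Now apply part 1) to $v_{\sigma\hat\sigma}$ on $[0,t']$. No element of the resulting compact family vanishes identically on $[0,1]$, so the maxima over $[0,1]$ have a positive lower bound. Invariance of $\rho$ extends the inequality to every unit interval.

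*Part 3).* Enclose $K\times\Sigma$ in a finite union $Z$ of compact boxes within the domain of analyticity. Choose $t_*>0$ such that solutions starting near $Z$ exist on $[0,t_*]$ whenever $|u|\le1$.

Consider step inputs with $|u|\le1$ and duration in $(0,t_*)$. To each one, attach the ideal on $Z\times Z$ generated by the differences of the two errors at all times. By Frisch's theorem, some input $u_0$ has an ideal that is maximal among these. Every sufficiently short extension of $u_0$ has the same ideal.

Hence two solutions with equal errors under $u_0$ have equal errors under all short step extensions with $|u|\le1$. Let $X_u=(f(\cdot,u,\cdot),S\sigma)$. Differentiating with respect to the step lengths shows that all Lie derivatives $L_{X_{u_1}}\cdots L_{X_{u_k}}h$ agree at the two final states. This holds for $|u_j|\le1$, and then for all $u_j$ by analyticity.

Analyticity in time shows that these equalities persist along the flow of each $X_u$. The errors therefore agree for all step inputs. By approximation in $L^1$, they agree for all locally bounded inputs. ∎

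### B. Proof of Lemma 3

The function $F_m(t)$ is analytic in $(t,m,\hat\sigma)$. Apply Lemma 1-1) to $F_m$ and to $F_m-F_{m'}$ on $[0,L]$. In both normalized families, the maxima over $[0,1]$ have a positive lower bound. The common Lipschitz constant transfers half of this bound to the samples when $T$ is small. This proves (7). Since $b_0=0$ on $[0,1)$, it also bounds the first term of (8).

Let $\mathfrak H$ be the compact family given by Lemma 1-1) for $H_\sigma-H_{\sigma'}$ on $[0,L]^2$. If it is empty, take $b_0=0$. For $H\in\mathfrak H$, put
$$W_H(t,s)=\int_s^tH(t,r)\,dr .$$
This function is analytic, and it is nonzero because $\partial_sW_H=-H$. So there are $s\in(1,2)$ and a coordinate vector $\beta$ with $W_H(\cdot,s)\beta\not\equiv0$.

This property is open in $(H,s)$. By compactness, there are $1<s_1<\dots<s_p<2$ and coordinate vectors $\beta_j$ such that every $H\in\mathfrak H$ has $W_H(\cdot,s_j)\beta_j\not\equiv0$ for some $j$. Define
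$$b_0=\frac1p\sum_{j=1}^p\beta_j\mathbf 1_{[s_j,2]} .$$
For $t\le2$,
$$\int_0^tH(t,r)b_0(r)\,dr=\frac1p\sum_{s_j\le t}W_H(t,s_j)\beta_j .\tag{16}$$

Take the first $j$ whose term is not identically zero. Just after $s_j$, the sum consists of this analytic term alone. Hence (16) does not vanish identically on $[1,2]$.

By compactness, the maxima of these responses on $[1,2]$ have a positive lower bound. The responses also have a common Lipschitz constant. For small $T$, it follows that
$$\|H_\sigma-H_{\sigma'}\|\le C\max_{t_k\in[0,2)}\Big|\int_0^{t_k}(H_\sigma-H_{\sigma'})(t_k,r)b_0(r)\,dr\Big| .$$
Multiply by $a$, and use (6) and the bound on $F_m-F_{m'}$. This gives (8). ∎

### C. Proof of Lemma 4

Take $L=2+J\ell$, with the integer $J$ to be chosen. In this proof, $C$ is independent of $J,\Lambda,\kappa$. The constant $C_L$ may depend on $J$, and $C'$ may depend on all three. None depends on $T\le T_L$ or $\iota\le1$.

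*Step 1). Quality of the fit.* Let $m=(x(0)-\pi(\sigma),\sigma)$ be the true model, with $\sigma=\sigma(0)$. Let $b=u-c(\hat\sigma_t)$ be the correction actually applied. Let $\xi$ be the corresponding solution of (4).

We have $|\sigma(t)-\sigma_t|\le\delta$. For small $\Delta,\delta,\|b\|$, Taylor's formula and Gronwall's inequality give existence of the solution and
$$|x-\pi(\sigma(t))-\xi|+|e-E_m[b]|\le C_L\big(\delta+(\Delta+\|b\|)^2\big).\tag{17}$$
On $[0,1]$ and $[0,2]$, the same holds with the constant $C$ and with the norm of $b$ over that interval.

Since $b=0$ on $[0,1)$, we get $a\le C(\Delta+\delta)$. By (9) and (17),
$$\max_{t_k\in[0,2)}|Y_k-E_m[ab_0](t_k)|\le\varepsilon:=C(\delta+\Delta^2+\iota\Delta).$$
Comparing the values of (10) at $m^+$ and at $m$ gives
$$\hat\Delta\le\Delta+\kappa\varepsilon,\qquad \max_{t_k\in[0,2)}\big|E_m[ab_0](t_k)-E_{m^+}[ab_0](t_k)\big|\le\frac\Delta\kappa+2\varepsilon .\tag{18}$$

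In case (ii), C2 provides $\gamma_0>0$ with
$$|\hat\xi(t)|\le Ce^{-\gamma_0(t-2)}(\hat\Delta+a).\tag{19}$$
Hence $\|b\|\le C(\hat\Delta+a)\le C\Lambda a$ in case (ii), while $\|b\|\le a$ in case (i). For small $r_1,\delta_1$, it follows that (17) holds over the whole cycle. Moreover, $D$, $|\xi|$ and $\rho(\sigma,\sigma^\sharp)$ are at most $C'(\Delta+\delta)$.

*Step 2). Use of detectability.* On $[2,L]$, the input of (4) is $v_{\sigma\sigma^\sharp}+\tilde v$. Here $\tilde v=0$ in case (i), and $\tilde v=\mathcal K(\sigma_t^+)\hat\xi$ in case (ii). Put
$$Z_j=|\xi(2+j\ell)|+\rho(\sigma,\sigma^\sharp),\qquad I_j=[2+j\ell,\,2+(j+1)\ell].$$
For small $r_1,\delta_1$, Step 1 gives $Z_j\le r_0$. On $I_j$, subtract the zero-state response to $\tilde v$ and apply (5). This yields
$$Z_{j+1}\le\tfrac12Z_j+C\max_{I_j}\big(|E_m[b]|+|\tilde v|\big).\tag{20}$$
The triangle inequality for $\rho$ and (18) give
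$$Z_0\le C(\Delta+\hat\Delta+a)\le C\Delta+C'\varepsilon .$$

*Step 3). Bound on the output.* In case (i), (7) gives $\|F_m\|\le C_L(a+\varepsilon)$. Also $a<\hat\Delta/\Lambda$. By (6) and (18),
$$\|E_m[b]\|\le C_L\Delta/\Lambda+C'\varepsilon .$$

In case (ii), combine $\|b\|\le C\Lambda a$ with (8) and (18):
$$\|E_m[b]-E_{m^+}[b]\|\le C_L\Lambda\big(\|F_m-F_{m^+}\|+a\|H_\sigma-H_{\sigma^+}\|\big)\le C_L\Lambda\Delta/\kappa+C'\varepsilon .$$
On $[2,L]$ we have $E_{m^+}[b]=\mathcal C(\sigma^+_t)\hat\xi$, which is bounded by (19).

In both cases, therefore, for $t\in[2,L]$,
$$|E_m[b](t)|+|\tilde v(t)|\le Ce^{-\gamma_0(t-2)}\Delta+C_L\Big(\frac1\Lambda+\frac\Lambda\kappa\Big)\Delta+C'\varepsilon .$$

*Step 4). Choice of parameters.* Let $q=\max\{1/2,e^{-\gamma_0\ell}\}<1$. Iterating (20) gives
$$Z_J\le\Big(CJq^J+\frac{C_L}\Lambda+\frac{C_L\Lambda}\kappa\Big)\Delta+C'\varepsilon .$$
Choose $J$, then $\Lambda$, then $\kappa$, so that each term in parentheses is at most $1/12$. By (17) and the Lipschitz property of $\rho$,
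$$\Delta_{\rm next}\le\tfrac14\Delta+C'(\delta+\Delta^2+\iota\Delta).$$
Take $r_1$ and $\iota$ so small that $C'(r_1+\iota)\le1/4$. Then take $\delta_1$ with $C'\delta_1\le r_1/2$. This proves (12). ∎

### D. Proof of Lemma 5

For $p\in K\times\Sigma$, let $e_p$ be the undisturbed error under $u_0$. These functions form a compact, uniformly Lipschitz set $\mathcal Y\subset C[0,t_0]$. For $y\in\mathcal Y$, let $Q_y$ be the set of final states of those $p$ with $e_p=y$. It is compact, and its elements are pairwise indistinguishable by Lemma 1-3).

Apply the input of C1 to $Q_y$. For any two resulting solutions, the difference of their steady-state inputs is at most the sum of their values of $D$. By Lemma 1-2), after a finite time all the solutions satisfy $\Delta(x,\sigma,\hat\sigma^y)<r_1/2$. Here $\hat\sigma^y$ is the current $\sigma$-component of any one of them. This strict inequality survives a bounded $L^1$ approximation of the input by a step input $u^y$.

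By continuous dependence and compactness of $K\times\Sigma$, there is $\eta_y>0$ with the following property. If $\|e_p-y\|\le3\eta_y$ and the disturbance size is at most $\eta_y$, then $u_0$ followed by $u^y$ gives a uniformly bounded solution that ends with $\Delta\le r_1$.

Cover $\mathcal Y$ by finitely many balls with centers $y_j$ and radii $\eta_j=\eta_{y_j}$. The table consists of the pairs $(u^{y_j},\hat\sigma^{y_j})$. The controller selects the first $j$ with
$$\max_{t_k\in[0,t_0)}|Y_k-y_j(t_k)|\le2\eta_j,$$
and selects $j=1$ if there is none.

Let $\eta=\min_j\eta_j$. For small $\iota$ and small disturbances, $|Y_k-e_p(t_k)|\le\eta/2$, so such an index exists. Any such index satisfies $\|e_p-y_j\|\le2\eta_j+\eta/2+CT\le3\eta_j$ when $T$ is small. ∎

### E. Proof of Theorem 1

Clearly c) implies b).

*Step 1). a) implies c).* Tune the cycle by Lemma 4 and the start-up by Lemma 5. Choose $\gamma>0$ with $e^{\gamma L}<2$. Suppose a cycle begins at time $s$ with $\Delta(s)\le r_1$. For small $\bar\delta$, iterating (12) gives
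$$D(t)\le Ce^{-\gamma(t-s)}\Delta(s)+C\|d\|_t,\qquad t\ge s .\tag{21}$$
By causality, disturbances after time $t$ may be set to zero in deriving this bound. Lemma 5 and (21) give R1.

Let $\tau_0$ bound the duration of start-up, and put $\tau=\tau_0+L+2$. From any regulator state, a new cycle begins at some time $s\le\tau-2$. During its first unit interval, $u=c(\hat\sigma_{t-s})$. Lemma 1-2) therefore gives
$$\Delta(s)\le C\Big(D_0+\sup_{[0,\tau]}|d|\Big).$$
For small $\bar\delta$ this is at most $r_1$, and (21) gives R2.

*Step 2). b) implies C1.* Take a regulator that is robust on the projection of $Q$ onto the $x$-space. Run it without disturbances from one point of $Q$, and record its input.

From any other point of $Q$, this input produces the same error as long as the solution exists. That solution is thus also a closed-loop solution. By R1, it is global and satisfies $D(t)\le Me^{-\gamma t}$.

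For the remaining steps, fix a regulator that is robust on $\{0\}$. Recall that $e^{St}\Sigma=\Sigma$. By R1 and a time shift, for each $\sigma\in\Sigma$ and $s>0$ there is an undisturbed closed-loop solution with
$$\sigma(0)=\sigma,\qquad D(t)\le s^2\quad\text{for }t\ge-\tau-1 .\tag{22}$$

*Step 3). b) implies C2.* Take the solution (22) and a unit vector $\zeta$. On $[-1,0]$, add $s(1+t)\zeta$ to its state $x(t)$, leaving the measurement and the input unchanged. The result is a closed-loop solution with $d_x,d_e=O(s)$. Continue it without disturbances for $t>0$. For small $s$, R2 applied from time $-\tau-1$ gives $D(t)\le Cse^{-\gamma t}$.

Divide $x-\pi$ and $u-c$ by $s$, and let $s\to0$. Along a subsequence, the states converge locally uniformly and the inputs converge weak-$*$ in $L^\infty$. The scaled Taylor remainder is $O(s)$. The limit therefore solves (4), with $\xi(0)=\zeta$ and $|\xi|+|v|\le Ce^{-\gamma t}$.

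It follows that the optimal cost
$$\zeta^{\rm T}P(\sigma)\zeta=\inf_v\int_0^\infty(|\xi|^2+|v|^2)\,dt$$
satisfies $P\le C_1I$ for some $C_1$. Boundedness of $\mathcal A$ and $\mathcal B$ gives a uniform positive lower bound on $P$. The optimal feedback $v=-\mathcal B^{\rm T}P\xi$ gives $\frac d{dt}\xi^{\rm T}P\xi\le-|\xi|^2$, so it is uniformly exponentially stabilizing.

The optimal cost is the supremum of the finite-horizon costs with zero terminal weight. It is also the infimum of those with terminal weight $C_1I$. All these finite-horizon costs are continuous in $\sigma$, so $P$ is continuous. A sufficiently close polynomial approximation of $-\mathcal B^{\rm T}P$ on $\Sigma$ gives $\mathcal K$.

*Step 4). b) implies C3.* Fix $\ell\ge\tau+1$, and let $\Delta=|\xi(0)|+\rho(\sigma,\hat\sigma)\le r_0$. Let $x$ solve
$$\dot x=f(x,c(\hat\sigma_t),\sigma_t),\qquad x(0)=\pi(\sigma)+\xi(0),$$
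and let $e$ be its error. For small $r_0$, the deviation $x-\pi(\sigma_t)$ differs from the solution $\xi$ in C3 by at most $C_\ell\Delta^2$ on $[0,\ell]$. On $[0,\tau]$, the deviation is at most $C\Delta$, with $C$ independent of $\ell$.

Take the solution (22) for $\hat\sigma$, with error $\bar e$ and input $\bar u$. Start the regulator in the state that it has at time zero on that solution. Then $x$ is a closed-loop solution with measurement $\bar e$, input $\bar u$, and disturbances
$$d_e=\bar e-e,\qquad d_x=f(x,c(\hat\sigma_t),\sigma_t)-f(x,\bar u,\sigma_t)=O(s^2).$$
For small $r_0$ and $s$, R2 applies on $[0,\ell]$. Letting $s\to0$, we obtain for $t\in[\ell-1,\ell]$
$$|x(t)-\pi(\sigma_t)|+|v_{\sigma\hat\sigma}(t)|\le Ce^{-\gamma\ell}\Delta+C\max_{[0,\ell]}|e| .$$
By Lemma 1-2),
$$|\xi(\ell)|+\rho(\sigma,\hat\sigma)\le Ce^{-\gamma\ell}\Delta+C\max_{[0,\ell]}|\mathcal C\xi|+C_\ell\Delta^2 .$$
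Choosing $\ell$ large and then $r_0$ small gives (5). ∎

### F. Proofs of Propositions 1 and 2

*Proposition 1.* Suppose C3 fails. Then for each integer $j$, some solution violates (5) with $\ell=M_0=j$. Divide it by $|\xi(0)|+\rho(\sigma,\hat\sigma)$. Call the result $(\xi_j,v_j)$, and let $\epsilon_j$ be its largest output on $[0,j]$. The first hypothesis gives
$$\tfrac12+j\epsilon_j<|\xi_j(j)|+\|v_j\|\le Ce^{-\gamma j}+(C+1)\|v_j\|+C\epsilon_j .$$
Since $\|v_j\|\le1$, we get $\epsilon_j\to0$ and $\liminf\|v_j\|>0$. The $\xi_j$ are also uniformly bounded on $[0,j]$.

Shift time by $j/2$. By Lemma 1-1) applied to (15), a subsequence of the shifted inputs converges uniformly to a nonzero signal with the leader's frequencies. Along a further subsequence, the shifted values of $\sigma$ converge and the states converge locally uniformly. The limit is a bounded solution on $\mathbb R$ with zero output. This contradicts the second hypothesis. ∎

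*Proposition 2.* For each $\sigma$, the variables $(z,e,\dots,e^{(n-1)})$ are global coordinates. In them, (4) consists of an exponentially stable $z$-block driven by $e$, and a chain of integrators with nonzero input gain in its last equation.

Cancelling the other terms in that equation and stabilizing the chain gives C2. The $z$-block satisfies the first estimate of Proposition 1. A high gain output injection extends the estimate to the chain. A bounded solution with zero output has zero $z$-component, and hence zero input. So C3 holds.

For C1, choose one point of $Q$. Let $e(t)$ be the Taylor polynomial of degree $n-1$ of its error, multiplied by a cutoff that equals one near zero and vanishes after time $t_1$. This function is bounded independently of $t_1\le1$. For small $t_1$, the $z$-equation driven by $x_1=q_0(\nu)+e$ therefore stays in one compact set on $[0,t_1]$, from every point of $Q$. Afterwards its solutions converge uniformly to the steady state.

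Apply the input that produces $e$ from the chosen point. By indistinguishability, it produces the same $e$ from every point of $Q$, so all these solutions are global. For $t>t_1$, each state and the input are continuous functions of that solution's $(z,\sigma)$, equal to $\pi$ and $c$ at the steady state. Hence $D\to0$ uniformly. ∎

### G. Proofs of Theorems 2 and 3

Tune each regulator for the closed unit neighborhood of its set of initial states. For small $T$, the follower is still in this neighborhood when its regulator starts.

By Lemma 2, the disturbance $d_e=q_0(\nu)-q_0(\hat\nu_i)$ decays exponentially from then on. It is at most $\bar\delta$ when $\iota_\nu$ is small. By R1, $D$ is bounded and decays exponentially, and so does $e_i$. The regulator states are bounded by construction. This proves Theorem 2.

For Theorem 3, regard the hold error as the disturbance
$$d_x=f(x,u,\sigma)-f(x,u^c,\sigma).$$
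Fix a compact neighborhood of the states allowed by Lemmas 4 and 5. While $x$ remains in it, $u^c$ is bounded and piecewise Lipschitz, with a bounded number of jumps in the start-up and in each cycle. These bounds do not depend on $T$. Thus $\int|d_x|\le C(T+\iota_u)$ over each such interval.

Lemmas 4 and 5 involve $d_x$ only through this integral. For small $T+\iota_u$, they show that $x$ never leaves the neighborhood. Since $d_e\to0$, (12) gives $\limsup\Delta\le C(T+\iota_u)$ at the starts of the cycles. The bound on $D$ within each cycle completes the proof. ∎

## References

[1] B. A. Francis, "The linear multivariable regulator problem," *SIAM J. Control Optim.*, vol. 15, 1977.

[2] A. Isidori and C. I. Byrnes, "Output regulation of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[3] J. Huang and Z. Chen, "A general framework for tackling the output regulation problem," *IEEE Trans. Autom. Control*, vol. 49, 2004.

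[4] L. Marconi, L. Praly and A. Isidori, "Output stabilization via nonlinear Luenberger observers," *SIAM J. Control Optim.*, vol. 45, 2007.

[5] L. Marconi, A. Isidori and A. Serrani, "Non-resonance conditions for uniform observability in the problem of nonlinear output regulation," *Syst. Control Lett.*, vol. 53, 2004.

[6] M. Bin and L. Marconi, "Output regulation by postprocessing internal models for a class of multivariable nonlinear systems," *Int. J. Robust Nonlinear Control*, vol. 30, 2020.

[7] J. Köhler, M. A. Müller and F. Allgöwer, "Constrained nonlinear output regulation using model predictive control," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[8] S. Wang, M. Guay and R. D. Braatz, "Nonadaptive learning in robust nonlinear output regulation," arXiv:2608.17262, 2026.

[9] J. Zha and Z. Zhang, "Adaptive robust output regulation of uncertain linear time-varying systems," arXiv:2611.15500, 2026.

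[10] W. Liu and J. Huang, "Cooperative global robust output regulation for a class of nonlinear multi-agent systems by distributed event-triggered control," arXiv:1707.08421, 2017.

[11] S. Zheng, P. Shi and H. Zhang, "Semi-global periodic event-triggered output regulation for nonlinear multi-agent systems," arXiv:2201.01198, 2022.

[12] E. D. Sontag, "Conditions for abstract nonlinear regulation," *Inform. Control*, vol. 51, 1981.

[13] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback," *Automatica*, vol. 39, 2003.

[14] V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli and U. Serres, "Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback," *Syst. Control Lett.*, 2025.

[15] H. J. Sussmann, "Single-input observability of continuous-time systems," *Math. Syst. Theory*, vol. 12, 1979.

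[16] J.-P. Françoise and Y. Yomdin, "Bernstein inequalities and applications to analytic geometry and differential equations," *J. Funct. Anal.*, vol. 146, 1997.

[17] J.-P. Gauthier and I. Kupka, *Deterministic Observation Theory and Applications*. Cambridge Univ. Press, 2001.

[18] G. Kreisselmeier, "An indirect adaptive controller with a self-excitation capability," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[19] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[20] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Invent. Math.*, vol. 4, 1967.

[21] M. Bin, D. Astolfi and L. Marconi, "About robustness of control systems embedding an internal model," *IEEE Trans. Autom. Control*, vol. 68, 2023.
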